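\documentclass[12pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\RR}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\EE}{\mathbb E}
\newcommand{\Zz}{\mathcal Z}
\newcommand{\Nn}{\mathcal N}
\newcommand{\Kk}{\mathcal K}
\newcommand{\mm}{\mathfrak m}
\newcommand{\rr}{\mathfrak r}
\DeclareMathOperator{\dive}{div}

\title{Learning from Snapshots:\\ Three Marginals Determine a Generic Gradient Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A population diffuses in an unknown potential, with an unknown diffusivity, and
is observed through its law at a few fixed times. We prove that three such
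snapshots determine the dynamics when the potential is generic, and that two do
not. The positive result concerns the Fokker--Planck flow itself, with no time
discretization. It holds in every dimension, against all competing potentials,
and simultaneously for all initial laws and observation times, provided that the
last two snapshots differ. It comes from a local rigidity principle based on
Bochner's formula, which for potentials of finite smoothness also separates the
drift from an unknown growth rate. On the torus the inversion is Lipschitz
stable. From $n$ unpaired samples per snapshot, a generic $C^s$ potential is
recovered in sup norm at the rate $(\log n/n)^{s/(2s+d)}$, and no design with more
observation times has a better rate. In contrast, we construct an initial law and
an open set of smooth potentials, each of which produces the same final law as a
different potential. In particular, the two-snapshot problem admits no convex
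loss whose minimizers are its solutions, unlike its
Jordan--Kinderlehrer--Otto (JKO) discretization.
\end{abstract}

\tableofcontents

\section{Introduction}

When measurement destroys the individual, as in single-cell sequencing, a
dynamical law has to be learned from independent samples taken at a handful of
times. The standard model is a diffusion in a potential landscape
\cite{hashimoto,weinreb,lavenant}, whose law is a Wasserstein gradient flow
\cite{jko}. Andrade, Peyr\'e and Poon \cite{app} obtained finite-sample
guarantees for this problem when the potential lies in a finite-dimensional space
and two snapshots are linked by exactly one entropic JKO step. Such a step
approximates the flow only over a short time. Experiments, however, have few
observation times, and these are far apart. This paper asks how many snapshots of
the flow itself determine the potential, and with what accuracy.

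The obstacle is that separated snapshots give no access to $\partial_t\rho$. If
this derivative were known, the potential would solve a linear elliptic equation.
Without it, two different flows may cross at every observation time. We show that
crossing twice is very restrictive: it forces some second derivative of the
potential to be smoother than it should be. A generic potential has no such extra
regularity, so no other flow can cross its flow twice. The same computation
applies to the linearized problem, and this leads to stability and to optimal
rates. The argument uses only times at which both flows have already been
running, so the initial snapshot does not count as a crossing. A counterexample
shows that this distinction is real.

\subsection{Previous works}

\paragraph{Inverse JKO and gap losses.}
Bunne et al.~\cite{bunne} and Terpin et al.~\cite{terpin} learn energies by
fitting JKO steps to consecutive snapshots. Andrade, Peyr\'e and
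Poon~\cite{app} introduce convex sharpened Fenchel--Young losses and prove
$n^{-1/2}$ recovery for a parametric entropic JKO model. Their analysis separates
measurement error, forward stability and curvature, and Section~\ref{sec:stab}
follows a similar division. Our forward model is the continuous-time flow, and
our potentials are nonparametric.

\paragraph{Identifiability from time marginals.}
A continuum of marginals determines a gradient drift when the diffusivity is
known \cite{hashimoto,lavenant}. Guan et al.~\cite{guan} show that, away from
equilibrium, it also determines the diffusivity. The result closest to ours is
their Corollary~3.3, which builds on an argument of Hashimoto, Gifford and
Jaakkola~\cite{hashimoto}: three marginals at random times almost surely single
out the true model from a \emph{countable} list fixed in advance. We remove both
the countability and the randomness of the times, for generic potentials. Yu and
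Li~\cite{yuli} identify general drifts and diffusion matrices for generic initial
densities, from a continuum of marginals. Nguyen and Malysheva~\cite{nguyen}
stress the difference between observing $(\rho,\partial_t\rho)$ and observing
snapshots alone, and give an aliasing example with rotational drifts. The
confounding of drift and growth is discussed by Weinreb et al.~\cite{weinreb}.

\paragraph{Rates for snapshot data.}
Yi, Balakrishnan and Mena~\cite{yi} find the minimax rate for a time-dependent
velocity field observed at $M$ times. It contains a term that vanishes only as
$M\to\infty$. The rates of \cite{nguyen} concern a linearized experiment, and
their bound for sampled snapshots has a quadrature bias. Our error tends to zero
with three fixed times.

\paragraph{Parabolic problems with final data.}
Recovering a coefficient from initial and final values is known as final
overdetermination. For sources and zeroth-order coefficients, Isakov~\cite{isakov}
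proved uniqueness under monotonicity conditions and gave a counterexample for the
source problem. Choulli and Yamamoto~\cite{choulli} obtained generic local
well-posedness by Fredholm theory. Our uniqueness is global in the unknown and
needs no monotonicity.

\paragraph{Tools.}
We use Bochner's formula in the form of Bakry and \'Emery \cite{bgl}, and
spacelike unique continuation \cite{av,efv}. Probing a function space with a
lacunary series is an idea of Hunt~\cite{hunt}, and the Fourier test for
non-differentiability is classical \cite{johnsen}. Deducing Lipschitz stability
from injectivity of a map and of its derivative is a standard compactness scheme;
see Bourgeois~\cite{bourgeois} for finitely many unknowns. The counterexample
uses a Kramers limit from diffusions to Markov chains, as in \cite{psv}, and the
rates that appear are those of Scharfetter and Gummel~\cite{sg}.

\subsection{Contributions}

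\begin{itemize}
\item \textbf{Local rigidity.}
Theorem~\ref{thm:rigid} shows that an explicit non-differentiability condition
makes a potential \emph{rigid}. Proposition~\ref{prop:generic} shows that rigid
potentials are generic, including among $C^\infty$ ones. For a rigid potential,
two non-proportional snapshots of a running flow, seen on any connected open set,
determine the ratio of drift to diffusivity on that set
(Theorem~\ref{thm:window}).

\item \textbf{Three snapshots suffice.}
Theorem~\ref{thm:three} identifies a rigid potential and the diffusivity from
three marginals on $\RR^d$ or $\TT^d$. The exceptional set of potentials does not
depend on the initial law, the times or the diffusivity.

\item \textbf{Stability and minimax rates.}
Theorem~\ref{thm:stab} is a Lipschitz estimate for the inverse map on the torus.
Theorem~\ref{thm:rates} deduces the minimax nonparametric rate, and the rate
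$n^{-1/2}$ for finite-dimensional classes.

\item \textbf{Two snapshots do not suffice.}
Theorem~\ref{thm:two} gives non-uniqueness on an open set of smooth potentials on
$\TT^d$, for every $d\ge1$, every time horizon and every known diffusivity.
\end{itemize}

\section{Inverse problems for Fokker--Planck flows}

This section introduces the model and the two kinds of snapshots that we need to
distinguish.

Let $\Zz$ be $\RR^d$ or $\TT^d=\RR^d/\mathbb Z^d$. H\"older spaces on non-compact
sets are understood locally. Every potential is assumed to be of class
$C^{2,\beta}$ for some $\beta\in(0,1)$. Given a diffusivity $\sigma>0$, a
potential $V$ and a growth rate $g$, all independent of time, consider
\begin{equation}\label{eq:fp}
\partial_t\rho=\sigma\Delta\rho+\dive(\rho\nabla V)+g\rho .
\end{equation}
Unless stated otherwise, $g=0$. Then \eqref{eq:fp} is the Wasserstein gradient
flow of $\int V\rho+\sigma\int\rho\log\rho$.

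\paragraph{Observations.}
A \emph{model} is a pair $\theta=(\sigma,V)$ with $\nabla V$ Lipschitz on $\Zz$.
We write $S^\theta_t\nu$ for the law at time $t$ of
\[
dX_t=-\nabla V(X_t)\,dt+\sqrt{2\sigma}\,dB_t,\qquad X_0\sim\nu .
\]
For $t>0$ this law has a positive density, which we denote by the same symbol and
which solves \eqref{eq:fp} classically \cite{bkrs,friedman}. The three-snapshot
problem is to recover $\theta$ from
\[
\nu,\qquad S^\theta_{t_1}\nu,\qquad S^\theta_{t_2}\nu,\qquad\text{where }0<t_1<t_2 .
\]

Let $\Omega\subset\Zz$ be open and connected. An \emph{interior snapshot} of
$(\sigma,V,g)$ on $\Omega$ is a function $\rho(t_0,\cdot)$, where $\rho$ is a
positive classical solution of \eqref{eq:fp} on $I\times\Omega$ for some open
interval $I\ni t_0$. No boundary condition or normalization is imposed. Marginals
at positive times are interior snapshots, whereas the initial law need not be one.

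\paragraph{Normalization.}
Rescaling time by $\sigma$ reduces \eqref{eq:fp} to unit diffusivity, with
potential $U=V/\sigma$ and growth rate $q=g/\sigma$. Set
\[
L=\Delta-\nabla U\cdot\nabla,\qquad L^*=\Delta+\dive(\,\cdot\,\nabla U).
\]
In the rescaled time, $u=e^U\rho$ and $\varphi=\log u$ satisfy
\begin{equation}\label{eq:u}
\partial_tu=Lu+qu,\qquad \partial_t\varphi=L\varphi+|\nabla\varphi|^2+q .
\end{equation}

\subsection{Examples}

\paragraph{Illustrative example: one JKO step.}
Suppose that a positive density $\rho_1$ on $\TT^d$ minimizes
$\int V\rho+\sigma\int\rho\log\rho+\frac1{2\tau}W_2^2(\rho,\rho_0)$. Then
$V+\sigma\log\rho_1+f/\tau$ is constant, where $f$ is a Kantorovich potential
from $\rho_1$ to $\rho_0$. For known $\sigma$, two snapshots of the scheme
therefore determine $V$. Section~\ref{sec:two} shows that the flow behaves
differently.

\paragraph{Illustrative example: equilibrium.}
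The Gibbs law $\gamma_\theta\propto e^{-V/\sigma}$ is stationary for all models
$(c\sigma,cV)$ with $c>0$, so it has to be excluded \cite{guan}. On the torus
every other initial law keeps moving:
\begin{equation}\label{eq:moving}
\nu\ne\gamma_\theta\quad\Longrightarrow\quad
S^\theta_{t_1}\nu\ne S^\theta_{t_2}\nu\ \text{ and }\ \partial_tS^\theta_t\nu\not\equiv0
\ \text{ for all }t>0 .
\end{equation}
Indeed, the eigenfunctions of $L$ span a dense subspace of $C(\TT^d)$. One of
them, $f$, therefore has eigenvalue $-\lambda<0$ and $\int f\,d\nu\ne0$. It
satisfies $\int f\,dS^\theta_t\nu=e^{-\sigma\lambda t}\int f\,d\nu$.

\paragraph{Illustrative example: aliasing.}
For $t>0$, the functions $1+e^{-t}\cos x$ and $1+e^{-t}\cos(x-2\pi t)$ are
positive solutions of \eqref{eq:fp} on $\RR$, with $\sigma=1$ and potentials $0$
and $-2\pi x$. They agree at all integer times. A local uniqueness theorem thus
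needs a hypothesis on $V$, however many snapshots are available.

\section{Identifiability}\label{sec:ident}

We first prove a local statement that covers the nonlinear problem and its
linearization together. The uniqueness theorems are then short applications.

\subsection{A local rigidity principle}

Suppose that $(\sigma,V,g)$ and $(\sigma',V',g')$ share two interior snapshots
$\rho_1,\rho_2$ on a ball $B$. Normalize both equations, and shift time so that
each snapshot is taken at $t=0$. Let $\varphi_i,\varphi_i'$ be the resulting
solutions of \eqref{eq:u}, and put
\[
h=U'-U,\qquad \kappa=q'-q,\qquad \psi_i=\varphi_i'-\varphi_i .
\]
For $i=1,2$, these functions solve the following system with $\epsilon=1$:
\begin{equation}\label{eq:tie}
\left\{
\begin{aligned}
\partial_t\varphi_i&=L\varphi_i+|\nabla\varphi_i|^2+q,\\
\partial_t\psi_i&=L\psi_i+(2\nabla\varphi_i+\epsilon\nabla\psi_i)\cdot\nabla\psi_i
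-\nabla h\cdot\nabla(\varphi_i+\epsilon\psi_i)+\kappa,\\
\psi_i(0,\cdot)&=h .
\end{aligned}\right.
\end{equation}
The choice $\epsilon=0$ gives the linearization at $h=0$.

\begin{defn}[Ties and rigid potentials]
A \emph{tie} for $U$ on $B$, with sources $(q,\kappa)$, consists of
$\epsilon\in\{0,1\}$, a function $h\in C^{2,\beta}(B)$ for some $\beta>0$, and
classical solutions $\varphi_1,\varphi_2,\psi_1,\psi_2$ of \eqref{eq:tie} on
$I\times B$, where $I$ is an open interval containing $0$. We set
$r=\varphi_2(0,\cdot)-\varphi_1(0,\cdot)$. A potential $V$ is \emph{rigid} if,
for every $\sigma>0$ and every ball $B$ in its domain, each tie for $V/\sigma$ on
$B$ with $q=\kappa=0$ satisfies $|\nabla h|\,|\nabla r|\equiv0$.
\end{defn}

For the tie built above, $r=\log(\rho_2/\rho_1)$.

\begin{defn}[Rough potentials]
Let $k\ge2$ be an integer and $\alpha\in(0,1)$. A function $V\in C^{k,\alpha}$ is
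\emph{$k$-rough} if there is a dense set of points $x$ such that, for all
$a,b\in\RR^d\setminus\{0\}$, the continuous map
$\nabla^{k-2}\partial_a\partial_bV$ is not differentiable at $x$.
\end{defn}

For $d=1$ this says that $V^{(k)}$ fails to be differentiable on a dense set. The
order $k$ may be arbitrarily large.

\begin{thm}[Rough potentials are rigid]\label{thm:rigid}
Let $U\in C^{k,\alpha}(B)$ be $k$-rough and let $q,\kappa\in C^{k,\alpha}(B)$.
Every tie for $U$ satisfies $|\nabla h|\,|\nabla r|\equiv0$. If $h$ is constant,
it also satisfies $|\nabla\kappa|\,|\nabla r|\equiv0$. In particular, every
$k$-rough potential is rigid.
\end{thm}

\begin{proof}
Introduce the vector space
\[
\Nn=\{f\in C^{k+1}(B):\ Lf\in C^k(B)\}.
\]

\emph{Step 1: regularity.} This step does not use roughness. We may assume that
$\beta\le\alpha$. Lemma~\ref{lem:reg} of the appendix, applied to
$e^{\varphi_i}$, gives $\varphi_i\in C^\infty(I;C^{k+1,\beta})$. If $\epsilon=1$,
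the function $w=e^{\varphi_i+\psi_i}$ solves
\[
\partial_tw=\Delta w-\nabla(U+h)\cdot\nabla w+(q+\kappa)w .
\]
If $\epsilon=0$, the function $w=e^{\varphi_i}\psi_i$ solves
\[
\partial_tw=Lw+qw+e^{\varphi_i}(\kappa-\nabla h\cdot\nabla\varphi_i).
\]
Suppose that $h\in C^{m+1,\beta}$ with $1\le m\le k-1$. In both cases
Lemma~\ref{lem:reg} gives $\psi_i\in C^\infty(I;C^{m+2,\beta})$, and hence
$h=\psi_i(0,\cdot)\in C^{m+2,\beta}$. By induction,
$\psi_i\in C^\infty(I;C^{k+1,\beta})$ and $h\in C^{k+1,\beta}$.

Now differentiate \eqref{eq:tie} $j$ times in $t$. Every term other than
$L\partial_t^j\varphi_i$ and $L\partial_t^j\psi_i$ is of class $C^k$. Therefore
\[
\partial_t^j\varphi_i(0,\cdot)\in\Nn
\quad\text{and}\quad
\partial_t^j\psi_i(0,\cdot)\in\Nn\qquad\text{for all }j\ge0 .
\]
In particular, $h$ and $r$ belong to $\Nn$.

\emph{Step 2: the potential.} At $t=0$ we have $\psi_i=h$, so the terms
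containing $\epsilon$ cancel and
\begin{equation}\label{eq:first}
\partial_t\psi_i(0,\cdot)=Lh+\nabla h\cdot\nabla\varphi_i(0,\cdot)+\kappa .
\end{equation}
Subtracting the two identities gives $\nabla h\cdot\nabla r\in\Nn$.
Lemma~\ref{lem:bochner} below yields $|\nabla h|\,|\nabla r|\equiv0$.

\emph{Step 3: the growth rate.} If $h$ is constant, \eqref{eq:first} gives
$\kappa=\partial_t\psi_i(0,\cdot)\in\Nn$. Since $\nabla\psi_i(0,\cdot)=0$, one
more time derivative gives
\[
\partial_t^2\psi_i(0,\cdot)=L\kappa+2\nabla\kappa\cdot\nabla\varphi_i(0,\cdot).
\]
Subtracting gives $\nabla\kappa\cdot\nabla r\in\Nn$, and Lemma~\ref{lem:bochner}
applies again.
\end{proof}

\begin{lem}[Products of gradients]\label{lem:bochner}
Let $U$ be $k$-rough. If $f$, $r$ and $\nabla f\cdot\nabla r$ belong to $\Nn$,
then $|\nabla f|\,|\nabla r|\equiv0$.
\end{lem}

\begin{proof}
Since $f,r\in C^3$ and $U\in C^2$, Bochner's formula holds pointwise:
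\[
2\,\nabla^2U(\nabla f,\nabla r)
=L(\nabla f\cdot\nabla r)-\nabla Lf\cdot\nabla r-\nabla f\cdot\nabla Lr
-2\,\nabla^2f:\nabla^2r .
\]
Each term on the right is of class $C^{k-1}$. Apply $\nabla^{k-2}$ to the left
side. The Leibniz terms that carry at most $k-1$ derivatives of $U$ are $C^1$.
It follows that
\[
H=\sum_{i,j}\partial_if\,\partial_jr\;\nabla^{k-2}\partial_{ij}U
\]
is $C^1$. Fix $x\in B$, and put $a=\nabla f(x)$ and $b=\nabla r(x)$. Then
\[
\nabla^{k-2}\partial_a\partial_bU
=H-\sum_{i,j}(\partial_if\,\partial_jr-a_ib_j)\,\nabla^{k-2}\partial_{ij}U .
\]
The product of a continuous function and a $C^1$ function vanishing at $x$ is
differentiable at $x$. So the left side is differentiable at $x$. By roughness,
$a=0$ or $b=0$ for a dense set of $x$, and continuity concludes the proof.
\end{proof}

\paragraph{Comments on the assumptions.}
Roughness is the typical behaviour in every H\"older class. A $C^\infty$ function
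is never rough. However, Theorem~\ref{thm:rigid} holds for every $k$, and this is
enough to make rigidity generic among smooth potentials too. Let
$C_b^\infty(\Zz)$ be the Fr\'echet space of functions whose derivatives of all
orders are bounded.

\begin{prop}[Genericity]\label{prop:generic}
\leavevmode
\begin{itemize}
\item[(i)] For each $k\ge2$ and $\alpha\in(0,1)$ there is a periodic function
$Z\in C^{k,\alpha}$ of mean zero such that, for every $V\in C^{k,\alpha}(\Zz)$,
the potential $V+\lambda Z$ is $k$-rough for all but countably many
$\lambda\in\RR$.
\item[(ii)] For every $V_0\in C^\infty(\Zz)$, the potential $V_0+f$ is rigid for
all $f$ in a dense $G_\delta$ subset of $C_b^\infty(\Zz)$.
\end{itemize}
\end{prop}

The proof is in Appendix~\ref{app:generic}.

\subsection{Application 1: two interior snapshots}

Rigidity gives information where $\nabla r\ne0$. To see that this set is dense,
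we use spacelike unique continuation \cite{av,efv} in the following form. Let $I$
be an open interval and $\Omega$ a connected open set. Suppose that
$w\in C^{1,2}(I\times\Omega)$ satisfies
$|\partial_tw-\Delta w|\le C(|w|+|\nabla w|)$ locally. If $w(t_0,\cdot)$ vanishes
on a nonempty open set for some $t_0\in I$, then it vanishes on $\Omega$.

Applied to $\rho_2-c\rho_1$ with $c$ constant, this shows that for two
non-proportional interior snapshots of the same equation,
\begin{equation}\label{eq:dense}
\{\nabla\log(\rho_2/\rho_1)\ne0\}\ \text{ is dense in }\Omega .
\end{equation}

\begin{thm}[Local identifiability]\label{thm:window}
Suppose that $(\sigma,V,g)$ and $(\sigma',V',g')$ share two non-proportional
interior snapshots on a connected open set $\Omega\subset\Zz$. Assume that one of
the following holds:
\begin{itemize}
\item[(i)] $V$ is rigid and $g=g'=0$;
\item[(ii)] $V\in C^{k,\alpha}(\Omega)$ is $k$-rough and
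$g,g'\in C^{k,\alpha}(\Omega)$.
\end{itemize}
Then $V'/\sigma'-V/\sigma$ and $g'/\sigma'-g/\sigma$ are constant on $\Omega$.

Suppose in addition that $\Omega=\TT^d$, and that the snapshots are the values at
the same times $t_1<t_2$ of one solution of each equation. Then $\sigma'=\sigma$,
$\nabla V'=\nabla V$ and $g'=g$.
\end{thm}

\begin{proof}
On each ball in $\Omega$, the snapshots define a tie with $\epsilon=1$. By
rigidity or by Theorem~\ref{thm:rigid}, $|\nabla h|\,|\nabla r|\equiv0$. By
\eqref{eq:dense}, $h$ is constant. In case (ii), the second conclusion of
Theorem~\ref{thm:rigid} and \eqref{eq:dense} then show that $\kappa$ is constant.

On the torus, $A=L^*+q$ is self-adjoint in $L^2(e^U)$ and has compact resolvent.
With $\tau=t_2-t_1$,
\[
\rho_2=e^{\sigma\tau A}\rho_1=e^{\sigma'\tau(A+\kappa)}\rho_1 .
\]
Hence $\sigma\lambda=\sigma'(\lambda+\kappa)$ for each eigenvalue $\lambda$ of $A$
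that occurs in the expansion of $\rho_1$. At least two distinct eigenvalues
occur, because $\rho_2$ is not proportional to $\rho_1$. Thus $\sigma'=\sigma$
and $\kappa=0$.
\end{proof}

The first conclusion requires no knowledge of the observation times, of the total
masses, or of anything outside $\Omega$.

\subsection{Application 2: three snapshots}

Theorem~\ref{thm:window} asks that the competitor be running before the first of
the two snapshots. Matching one earlier marginal guarantees this.

\begin{thm}[Three snapshots determine the model]\label{thm:three}
Let $\theta=(\sigma,V)$ be a model on $\RR^d$ or $\TT^d$ with $V$ rigid. Let $\nu$
be any probability measure, and let $0<t_1<t_2$ be such that
$S^\theta_{t_1}\nu\ne S^\theta_{t_2}\nu$. If a model $\theta'=(\sigma',V')$
satisfies
\[
S^{\theta'}_{t_1}\nu=S^\theta_{t_1}\nu
\qquad\text{and}\qquad
S^{\theta'}_{t_2}\nu=S^\theta_{t_2}\nu,
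\]
then $\sigma'=\sigma$ and $\nabla V'=\nabla V$.
\end{thm}

\begin{proof}
The densities $\rho_i=S^\theta_{t_i}\nu$ are interior snapshots of both models.
They are distinct and have mass one, so they are not proportional. By
Theorem~\ref{thm:window}, $\nabla V'/\sigma'=\nabla V/\sigma$. Hence
$S^{\theta'}_t=S^\theta_{ct}$ with $c=\sigma'/\sigma$.

Suppose that $c\ne1$, and put $\tau=|c-1|t_1$. The identity
$S^\theta_{ct_1}\nu=S^\theta_{t_1}\nu$ gives $S^\theta_\tau\rho_1=\rho_1$.
Applying $S^\theta_{t_2-t_1}$ gives $S^\theta_\tau\rho_2=\rho_2$. A Markov kernel
with a positive density strictly decreases the total variation distance between
distinct probability measures. So $\rho_1=\rho_2$, a contradiction.
\end{proof}

\section{Stability}\label{sec:stab}

The uniqueness proof looks at fine regularity, which no finite sample can reveal.
This section shows that the inverse problem is nevertheless as well conditioned
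as density estimation. The reason is that a perturbation $h$ of $U$ changes the
density by $-h\rho$ plus a more regular term. Only a compact part of the problem
is left, and rigidity handles it.

We work on $\TT^d$. Fix times $0<t_1<t_2$, a non-integer $s>2$ and $R>1$, and set
\[
\Theta=\Big\{(\sigma,V):\ R^{-1}\le\sigma\le R,\ \ \int V=0,\ \ \|V\|_{C^s}\le R\Big\}.
\]
This set is compact for the distance
$|\theta-\theta'|=|\sigma-\sigma'|+\|V-V'\|_\infty$. We put
$\alpha=\min\{s-2,1/2\}$.

\subsection{Lipschitz stability of the inverse map}

\begin{thm}[Lipschitz stability]\label{thm:stab}
Let $\theta^\star=(\sigma^\star,V^\star)\in\Theta$ with $V^\star$ rigid. Let $\Kk$
be a weakly closed set of probability measures that does not contain
$\gamma_{\theta^\star}$. There are $\eta,C>0$ such that
\begin{equation}\label{eq:stab}
|\theta-\theta'|\le C\sum_{i=1}^2\big\|S^{\theta'}_{t_i}\nu-S^\theta_{t_i}\nu\big\|_\infty
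\end{equation}
for all $\nu\in\Kk$, all $\theta'\in\Theta$, and all $\theta\in\Theta$ with
$|\theta-\theta^\star|\le\eta$.
\end{thm}

\begin{proof}
Suppose not. Then there are $\theta_n\to\theta^\star$, $\theta_n'\ne\theta_n$ and
$\nu_n\in\Kk$ for which the sum in \eqref{eq:stab} is
$o(|\theta_n-\theta_n'|)$. We pass to subsequences freely.

\emph{Step 1: the two models merge.} We may assume that $\theta_n'\to\theta'$ and
$\nu_n\to\nu\in\Kk$. By the continuity statement of
Proposition~\ref{prop:forward} below, $\theta'$ and $\theta^\star$ have the same
snapshots from $\nu$. By \eqref{eq:moving} and Theorem~\ref{thm:three},
$\theta'=\theta^\star$.

\emph{Step 2: linearization.} Put $U_n=V_n/\sigma_n$, $U_n'=V_n'/\sigma_n'$ and
$U=V^\star/\sigma^\star$. Set
\[
h_n=U_n'-U_n,\qquad d_n=\|h_n\|_\infty+|\sigma_n'-\sigma_n|\asymp|\theta_n-\theta_n'| .
\]
Let $\rho_n$ and $\rho_n'$ be the flows with unit diffusivity and potentials $U_n$
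and $U_n'$, started from $\nu_n$. Let $\rho$ be the flow of $U$ started from
$\nu$. Put $y_n=\rho_n'-\rho_n+h_n\rho_n'$.

By Proposition~\ref{prop:forward}, $y_n/d_n$ converges to some $y$, locally
uniformly on $(0,\infty)\times\TT^d$ and weakly in
$L^2_{\rm loc}((0,\infty);H^1)$. Also $(\sigma_n'-\sigma_n)/d_n$ converges to
some $\omega$. The difference of the snapshots at time $t_i$ equals
\[
\big[\rho_n'(\sigma_n't_i)-\rho_n'(\sigma_nt_i)\big]+y_n(\sigma_nt_i)-h_n\rho_n'(\sigma_nt_i),
\]
and it is $o(d_n)$ uniformly. Since $\rho>0$, it follows that $h_n/d_n$ converges
\emph{uniformly} to some $h$. With $\tau_i=\sigma^\star t_i$, $u=e^U\rho$ and
$z=e^Uy$, we obtain
\begin{equation}\label{eq:limit}
h=\frac{z+\omega t_i\,\partial_tu}{u}(\tau_i,\cdot)\quad(i=1,2),
\qquad \int h=0,\qquad \|h\|_\infty+|\omega|=1 .
\end{equation}
Passing to the limit in \eqref{eq:y} shows that, weakly on $(0,\infty)\times\TT^d$,
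\begin{equation}\label{eq:z}
e^{-U}\partial_tz=\dive(e^{-U}\nabla z)-\dive(he^{-U}\nabla u)+he^{-U}\partial_tu .
\end{equation}

\emph{Step 3: regularity.} By Lemma~\ref{lem:reg},
$u\in C^\infty((0,\infty);C^{3,\alpha})$. The source in \eqref{eq:z} thus has the
form $\dive F+G$, where $F$ and $G$ are smooth in time with values in $L^\infty$.
The self-adjoint operator $L$ generates an analytic semigroup on $H^{-1}$ with
domain $H^1$, so $z\in C^\infty((0,\infty);H^1)$.

Read the $j$-th time derivative of \eqref{eq:z} as an elliptic equation for
$\partial_t^jz$. Apply the $W^{1,p}$ estimates and the Sobolev embedding
repeatedly, for all $j$ at once. This gives $z\in C^\infty((0,\infty);W^{1,p})$
for every $p<\infty$. By \eqref{eq:limit}, $h\in W^{1,p}$, and \eqref{eq:z}
simplifies to
\begin{equation}\label{eq:zstrong}
\partial_tz=Lz-\nabla h\cdot\nabla u .
\end{equation}
In the same way, the $W^{2,p}$ estimates now give
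$z\in C^\infty((0,\infty);W^{2,p})$, so $h\in C^{1,\alpha}$. The Schauder
estimates then give $z\in C^\infty((0,\infty);C^{2,\alpha})$ and
$h\in C^{2,\alpha}$.

\emph{Step 4: rigidity.} The function $\partial_tu$ solves the homogeneous
equation, so $z+\omega t_i\partial_tu$ also solves \eqref{eq:zstrong}. Hence
\[
\varphi_i(t,\cdot)=\log u(\tau_i+t,\cdot),\qquad
\psi_i(t,\cdot)=\frac{z+\omega t_i\,\partial_tu}{u}(\tau_i+t,\cdot)
\]
form a tie with $\epsilon=0$ and $q=\kappa=0$ on every ball. Rigidity,
\eqref{eq:moving} and \eqref{eq:dense} show that $h$ is constant, so $h=0$. Then
$\|h_n\|_\infty=o(d_n)$, and \eqref{eq:ybound} gives $z=0$. Now \eqref{eq:limit}
reads $\omega\,\partial_tu(\tau_1,\cdot)=0$ with $|\omega|=1$. This contradicts
\eqref{eq:moving}.
\end{proof}

\paragraph{Comments on the assumptions.}
The model $\theta$ in \eqref{eq:stab} need not be rigid. By
Proposition~\ref{prop:generic}(i), rigid models are dense in $\Theta$. Given
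$\delta>0$, the estimate therefore holds for all $\theta$ in an \emph{open and
dense} subset of $\Theta$, with a locally uniform constant, and for all $\nu$ with
$W_1(\nu,\gamma_\theta)\ge\delta$. In particular it holds for a dense set of
trigonometric polynomials. The initial law may be singular, for instance
empirical.

\subsubsection{Forward stability}

Write $P_t=e^{tL}$ for the Markov semigroup of $U$, and $P_t^*$ for its action on
measures.

\begin{prop}[Structure of the forward map]\label{prop:forward}
Let $U,U'$ lie in a bounded subset of $C^{2,\alpha}(\TT^d)$, and let $\rho,\rho'$
be their flows with unit diffusivity from a probability measure $\nu$. Put
$h=U'-U$ and $y=\rho'-\rho+h\rho'$. Then
\begin{equation}\label{eq:y}
\partial_ty=L^*y-\dive\big(h(\nabla\rho'+\rho'\nabla U)\big)+h\,\partial_t\rho' .
\end{equation}
For $0<a<b$ there are $C$ and $\beta\in(0,\alpha]$, independent of $U,U',\nu$,
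such that
\begin{equation}\label{eq:ybound}
\|y\|_{C^\beta([a,b]\times\TT^d)}+\|\nabla y\|_{L^2([a,b]\times\TT^d)}\le C\|h\|_\infty .
\end{equation}
Moreover, if $U_n\to U$ uniformly within the bounded set and $\nu_n\to\nu$
weakly, then $\rho_n$, $\nabla\rho_n$ and $\partial_t\rho_n$ converge uniformly on
$[a,b]\times\TT^d$ to $\rho$, $\nabla\rho$ and $\partial_t\rho$.
\end{prop}

\begin{proof}
Equation \eqref{eq:y} follows from the two identities
\begin{align*}
\partial_t(\rho'-\rho)&=L^*(\rho'-\rho)+\dive(\rho'\nabla h),\\
L^*(h\rho')&=\dive(\rho'\nabla h)+\dive\big(h(\nabla\rho'+\rho'\nabla U)\big).
\end{align*}
For $f\in C^{2,\alpha}$, Duhamel's formula and an integration by parts give
\[
\int f\,(\rho_t'-\rho_t)=\int_0^t\!\!\int h\,\dive\big(\rho_\tau'\nabla P_{t-\tau}f\big)\,dx\,d\tau .
\]
By the bounds \eqref{eq:E1} of the appendix,
$|\int fy_t|\le C\|h\|_\infty\|f\|_{C^{2,\alpha}}$ for $t\le b$.

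For $t\ge a/4$, write $y_t=P^*_{t-a/4}\,y_{a/4}+\tilde y_t$. By duality and
\eqref{eq:E2}, the first term has $L^1$ norm at most $C\|h\|_\infty$ at $t=a/2$.
By \eqref{eq:E2} again, it satisfies \eqref{eq:ybound}. The term $\tilde y$
vanishes at $t=a/4$. It solves an equation with source $\dive F+G$, where
$|F|+|G|\le C\|h\|_\infty$ on $[a/4,b]\times\TT^d$. The energy estimate and the De
Giorgi--Nash estimate \cite[Ch.~III]{lsu} give \eqref{eq:ybound} for $\tilde y$.

In particular $|\rho'-\rho|\le C\|h\|_\infty$ on $[a,b]\times\TT^d$. For fixed $U$
the transition density is jointly continuous, so $\rho_n\to\rho$ uniformly. The
$C^{2,\alpha}$ bounds upgrade the convergence of $\rho_n$ and $U_n$ to $C^2$ in
space. The equation then gives the convergence of $\partial_t\rho_n$.
\end{proof}

\subsection{Recovery from samples}

We observe $n$ i.i.d.\ samples from each of $\nu$, $S^\theta_{t_1}\nu$ and
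$S^\theta_{t_2}\nu$. Denote the empirical measures by $\hat\nu$, $\hat\mu_1$ and
$\hat\mu_2$. Let $K$ be a smooth kernel supported in $(-\frac12,\frac12)^d$, with
integral one and vanishing moments of orders $1$ to $\lfloor s\rfloor$. Put
$K_\ell=\ell^{-d}K(\cdot/\ell)$. Given a closed set $\Theta_0\subset\Theta$,
choose measurably
\begin{equation}\label{eq:est}
\hat\theta=(\hat\sigma,\hat V)\in\operatorname*{argmin}_{\theta'\in\Theta_0}\
\sum_{i=1}^2\big\|K_\ell*\big(S^{\theta'}_{t_i}\hat\nu-\hat\mu_i\big)\big\|_\infty .
\end{equation}

\begin{thm}[Sample complexity]\label{thm:rates}
Let $\theta^\star$ and $\Kk$ be as in Theorem~\ref{thm:stab}, and put
$\ell_n=(\log n/n)^{1/(2s+d)}$. For all small enough $\eta>0$ the following hold,
with constants independent of $n\ge2$.
\begin{itemize}
\item[(i)] \textbf{Nonparametric rate.} Take $\Theta_0=\Theta$ and $\ell=\ell_n$.
Uniformly over $\nu\in\Kk$ and $\theta\in\Theta$ with
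$|\theta-\theta^\star|\le\eta$,
\[
\EE\big[|\hat\sigma-\sigma|+\|\hat V-V\|_\infty\big]\le C\ell_n^{\,s},
\qquad
\EE\|\nabla\hat V-\nabla V\|_\infty\le C\ell_n^{\,s-1}.
\]
\item[(ii)] \textbf{Parametric rate.} Let $\Theta_0$ consist of the models in
$\Theta$ whose potential lies in a given finite-dimensional subspace of $C^s$.
Take $\ell$ to be a small enough constant. Then
$\EE|\hat\theta-\theta|\le Cn^{-1/2}$, uniformly over $\nu\in\Kk$ and
$\theta\in\Theta_0$ with $|\theta-\theta^\star|\le\eta$.
\item[(iii)] \textbf{Optimality among all designs.} Assume that
$\|V^\star\|_{C^s}<R$, that $\sigma=\sigma^\star$ is known, and that $\nu$ is a
known positive $C^s$ density. Fix $T>0$. Observe $n$ independent particles, each
once, at arbitrary prescribed times in $[0,T]$. For $j\in\{0,1\}$ and $n$ large,
every estimator $\tilde F$ of $\nabla^jV$ satisfies
\[
\sup_V\ \EE\|\tilde F-\nabla^jV\|_\infty\ge c\,\ell_n^{\,s-j}.
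\]
The supremum is over $(\sigma^\star,V)\in\Theta$ with
$\|V-V^\star\|_\infty\le\eta$, and $c>0$ does not depend on the times.
\end{itemize}
\end{thm}

\begin{proof}
Let $\delta=\inf_{\nu\in\Kk}W_1(\nu,\gamma_{\theta^\star})$, which is positive. We
apply Theorem~\ref{thm:stab} to the set
$\Kk'=\{W_1(\cdot,\gamma_{\theta^\star})\ge\delta/2\}$. Hoeffding's inequality,
applied to a Kantorovich potential between $\nu$ and $\gamma_{\theta^\star}$,
shows that $\hat\nu\in\Kk'$ outside an event of probability $e^{-cn}$. Since
$\Theta$ is bounded, this event is negligible. Put
\[
D_i=S^{\hat\theta}_{t_i}\hat\nu-S^\theta_{t_i}\hat\nu,\qquad
E=\sum_i\big\|K_\ell*(S^\theta_{t_i}\hat\nu-\hat\mu_i)\big\|_\infty .
\]
By minimality, $\sum_i\|K_\ell*D_i\|_\infty\le2E$. Using \eqref{eq:stab} with the
initial law $\hat\nu$, we get
\begin{equation}\label{eq:oracle}
|\hat\theta-\theta|\le CE+C\sum_i\|D_i-K_\ell*D_i\|_\infty .
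\end{equation}

To bound $E$, insert $S^\theta_{t_i}\nu$. By \eqref{eq:E2} and the variance
formula for an average of bounded i.i.d.\ vectors in $L^2$,
\[
\EE\|S^\theta_{t_i}(\hat\nu-\nu)\|_\infty
\le C\,\EE\|S^\theta_{t_i/2}(\hat\nu-\nu)\|_{L^2}\le Cn^{-1/2}.
\]
The other term, $\|K_\ell*(\hat\mu_i-S^\theta_{t_i}\nu)\|_\infty$, is the
stochastic error of a kernel estimator of a bounded density.

(i) For $\ell=\ell_n$, this error has mean at most
$C\sqrt{\log n/(n\ell_n^d)}=C\ell_n^s$ \cite[Sec.~5.1]{gn}. The functions $D_i$
are bounded in $C^s$, so the last term of \eqref{eq:oracle} is at most
$C\ell_n^s$. The gradient bound follows from the interpolation inequality
$\|\nabla f\|_\infty\le C\|f\|_\infty^{1-1/s}\|f\|_{C^s}^{1/s}$ and Jensen's
inequality.

(ii) For fixed $\ell$, the variance formula in a Sobolev space $H^m$ with $m>d/2$
gives $\EE E\le Cn^{-1/2}$. All norms on the subspace are equivalent, so
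\eqref{eq:ybound} and \eqref{eq:E2} give
$\|D_i\|_{C^\beta}\le C|\hat\theta-\theta|$. The last term of \eqref{eq:oracle} is
then at most $C\ell^\beta|\hat\theta-\theta|$. For small $\ell$ it is absorbed by
the left side.

(iii) Since $\nu\in C^s$, the functions $\rho'$, $\nabla\rho'$ and
$\partial_t\rho'$ in \eqref{eq:y} are bounded up to $t=0$, and $y_0=h\nu$. The
energy estimate gives $\|y_t\|_{L^2}\le C\|h\|_{L^2}$ for $t\le\sigma^\star T$.
The maximum principle for $e^U\rho$ gives $\rho\ge c>0$. Hence
\[
\mathrm{KL}(\rho_t'\mid\rho_t)\le\int\frac{(\rho_t'-\rho_t)^2}{\rho_t}\le C\|h\|_{L^2}^2 .
\]
Take a nonzero smooth bump $\chi$ of mean zero, and $M\asymp\ell_n^{-d}$ points
$x_m$ such that the functions $\chi((\cdot-x_m)/\ell_n)$ have disjoint supports.
For a small constant $c_0$, the potentials
$V_m=V^\star+c_0\ell_n^s\chi((\cdot-x_m)/\ell_n)$ belong to the class. Their
$j$-th derivatives are at distance at least $c\ell_n^{s-j}$ from one another and
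from that of $V^\star$. The divergence between the laws of the data under $V_m$
and $V^\star$ is at most
\[
Cc_0^2\,n\,\ell_n^{2s+d}=Cc_0^2\log n\le\tfrac1{10}\log M .
\]
The claim follows from \cite[Theorem~2.5]{tsybakov}.
\end{proof}

\section{Non-uniqueness from two snapshots}\label{sec:two}

We now show that the number three cannot be lowered, even for generic potentials
and known diffusivity. We first exhibit the phenomenon in a Markov chain on a
cycle with four states. Degree theory carries it to the circle, and the inverse
function theorem carries it to an open set of potentials on $\TT^d$.

\begin{thm}[Two snapshots do not determine the potential]\label{thm:two}
Let $d\ge1$ and $\sigma,T>0$. There are a smooth positive probability density
$\nu$ on $\TT^d$ and a nonempty open set $\mathcal U\subset C^\infty(\TT^d)$ with
the following property. For every $V\in\mathcal U$ there is
$W\in C^\infty(\TT^d)$ such that
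\[
S^{(\sigma,W)}_T\nu=S^{(\sigma,V)}_T\nu\qquad\text{and}\qquad\nabla W\not\equiv\nabla V .
\]
Moreover, the set of smooth potentials that produce this final law is not convex.
It is therefore not the set of minimizers of any convex loss.
\end{thm}

\begin{proof}
By rescaling we may take $\sigma=1$, and we write $S_T^V$. Let $W_0$, $\nu_\lambda$
and $V_\lambda$ be given by Proposition~\ref{prop:circle} below. Regard them as
functions on $\TT^d$ that depend only on the first coordinate. Fix
$\alpha\in(0,1)$, and consider
\[
\Phi_\lambda:\ C^{2,\alpha}(\TT^d)/\RR\longrightarrow\Big\{f\in C^{2,\alpha}(\TT^d):\int f=1\Big\},
\qquad \Phi_\lambda(V)=S_T^V\nu_\lambda .
\]
This map is $C^1$, by the Schauder estimates and the implicit function theorem.
Let $\rho$ be the flow of $W_0$ from $\nu_\lambda$, let $u=e^{W_0}\rho$, and let
$L$ be the generator associated with $W_0$. Differentiating \eqref{eq:u} gives
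\[
D\Phi_\lambda(W_0)h=-\rho_Th+e^{-W_0}z_T,\qquad
\partial_tz=Lz-\nabla h\cdot\nabla u,\quad z_0=hu_0 .
\]
By Lemma~\ref{lem:reg}, $\|z_T\|_{C^{3,\alpha}}\le C\|h\|_{C^{2,\alpha}}$. So
$h\mapsto z_T$ is compact, and $D\Phi_\lambda(W_0)$ is Fredholm of index zero for
$\lambda\in[0,1]$.

This operator is affine in $\lambda$. At $\lambda=1$ it is
$h\mapsto\gamma\,(P_Th-h)$, where $\gamma\propto e^{-W_0}$, and this map is
invertible. By the analytic Fredholm theorem, $D\Phi_\lambda(W_0)$ is invertible
for all but finitely many $\lambda\in[0,1]$. Fix a small such $\lambda$, and take
$\nu=\nu_\lambda$.

Then $\Phi_\lambda$ maps a neighbourhood $\mathcal O$ of $W_0$ bijectively onto a
neighbourhood of $\Phi_\lambda(W_0)=\Phi_\lambda(V_\lambda)$. We may assume that
$V_\lambda\notin\overline{\mathcal O}$. Every smooth $V$ near $V_\lambda$ lies
outside $\mathcal O$, and satisfies $\Phi_\lambda(V)=\Phi_\lambda(W)$ for exactly
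one $W\in\mathcal O$.

The common final density $\mu$ is smooth. By Lemma~\ref{lem:reg}, $e^W\mu$ has one
more derivative than $W$, so $W$ is smooth by induction. Finally, the solution
set contains $V$ and $W$, but contains no other point near $W$ of the segment
that joins them.
\end{proof}

\subsection{A four-state chain}

Consider the cycle with vertices $0,1,2,3$ and edges $01,12,23,03$. Given masses
$\mm_i>0$, resistances $\rr_{ij}=\rr_{ji}>0$ and $\xi\in\RR^4/\RR\mathbf 1$, define
jump rates between neighbours by
\begin{equation}\label{eq:rates}
k_{ij}=\frac1{\mm_i\rr_{ij}}\,\frac{\xi_i-\xi_j}{1-e^{\xi_j-\xi_i}},
\end{equation}
extended by continuity to $\xi_i=\xi_j$. Let $p(t)$ solve the forward Kolmogorov
equation with $p(0)=p^0$. Then $\xi\mapsto p(1)$ is a smooth map into the
three-dimensional affine space $\{\sum_ip_i=\sum_ip_i^0\}$.

\begin{prop}[Two solutions for the chain]\label{prop:chain}
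There are positive $p^0,\mm,\rr$ such that the equation $p(1)=\mm$ has two
distinct solutions $\xi$, at both of which the derivative of $\xi\mapsto p(1)$ is
invertible.
\end{prop}

\begin{proof}
\emph{Step 1: a one-way chain.} Allow only the rates $k_{01},k_{12},k_{23},k_{03}$,
and treat them as free parameters. For $P>0$, take $p^0=(P,1,0,0)$ and
\[
\mm_0=Pe^{-1},\qquad \mm_1=e^{-5},\qquad \mm_2=5e^{-5},\qquad
\mm_3=P+1-\mm_0-\mm_1-\mm_2>0 .
\]
We solve $p(1)=\mm$ in terms of $b=k_{12}\ge5$. The equation $p_0(1)=\mm_0$ means
that $k_{01}+k_{03}=1$. The equation $p_1(1)=\mm_1$ then means that
\[
Pk_{01}=\iota(b):=(b-1)\,\frac{e^{-5}-e^{-b}}{e^{-1}-e^{-b}},
\]
which is positive for $b>5$. With this choice,
\[
p_1(t)=e^{-bt}+\frac{e^{-5}-e^{-b}}{e^{-1}-e^{-b}}\,(e^{-t}-e^{-bt}).
\]
Writing $c=k_{23}$, the remaining equation is
\[
H(b,c):=\int_0^1b\,p_1(t)\,e^{-c(1-t)}\,dt=5e^{-5}.
\]
We have $\partial_cH<0$, $H(b,0)\ge1-e^{-b}>5e^{-5}$ and $H(b,\infty)=0$. So there
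is a unique solution $c(b)>0$. It is smooth, independent of $P$, and satisfies
$c(5)=5$. A direct computation gives
\[
\partial_bH(5,5)=e^{-5}\int_0^1\Big(1-5t+5\,\frac{e^{4t}-1}{e^4-1}\Big)dt
=-e^{-5}\Big(\frac14+\frac5{e^4-1}\Big)<0 .
\]
Hence $c'(5)<0$. As $b\to\infty$, we have $p_1(t)\to e^{-4-t}$ for $t>0$. So
$H(b,c)\to\infty$ for each fixed $c$, and $c(b)\to\infty$. The function $c$ is
therefore not monotone. By Sard's theorem there are $c_*>0$ and $5<b_1<b_2$ such
that $c(b_l)=c_*$ and $c'(b_l)\ne0$ for $l=1,2$.

The map from the four rates to $(p_0,p_1,p_2)(1)$ has rank three along the curve
just described. Indeed, at fixed $b$, its Jacobian in the variables
$(k_{01}+k_{03},k_{01},k_{23})$ is triangular with nonzero diagonal. The kernel of
its derivative is thus the tangent line of the curve.

\emph{Step 2: the gradient constraint.} Put $w_{01}=w_{12}=1/P$, $w_{23}=1$ and
$w_{03}=c_*$. The formula $k_{ij}=(\zeta_i-\zeta_j)/w_{ij}$ for the four directed
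edges identifies $\zeta\in\RR^4/\RR\mathbf 1$ with a point of the hyperplane
\[
(k_{01}+k_{12})/P+k_{23}-c_*k_{03}=0 .
\]
Along the curve of Step~1, the left side equals
\[
c(b)-c_*+\big(b+c_*\iota(b)+\iota(b)/P\big)/P .
\]
For large $P$ this function has simple zeros near $b_1$ and $b_2$, and all four
rates are positive there. The curve thus crosses the hyperplane transversally
twice. This gives two nondegenerate solutions $\zeta$ of $p(1)=\mm$. At both,
$\zeta_i>\zeta_j$ on each directed edge.

\emph{Step 3: reversible rates.} For each directed edge $ij$, set
$\rr_{ij}=\Lambda w_{ij}/\mm_i$, and put $\xi=\Lambda\zeta$. Then \eqref{eq:rates}
becomes
\[
k_{ij}=\frac{\zeta_i-\zeta_j}{w_{ij}\,(1-e^{-\Lambda(\zeta_i-\zeta_j)})},
\qquad
k_{ji}=\frac{\mm_i}{\mm_j}\,e^{-\Lambda(\zeta_i-\zeta_j)}\,k_{ij}.
\]
As $\Lambda\to\infty$, these rates converge to the one-way rates in $C^1$ near the
two solutions. Both solutions therefore persist for large $\Lambda$, and remain
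nondegenerate. The same is true when $p^0$ is then replaced by the positive
vector $(1-\epsilon)p^0+\epsilon\mm$ with $\epsilon>0$ small.
\end{proof}

\subsection{From the chain to a diffusion}

Approximating the chain by diffusions would only make the two final laws close.
To make them equal, we write the inverse problem as a fixed-point equation and
use the Leray--Schauder degree \cite[Ch.~2]{deimling}.

\begin{prop}[Two solutions on the circle]\label{prop:circle}
Let $T>0$. There are a smooth potential $W_0$ and a smooth positive probability
density $\nu_0$ on $\TT$ with the following property. Let $\gamma\propto e^{-W_0}$
be the Gibbs law, and put $\nu_\lambda=(1-\lambda)\nu_0+\lambda\gamma$. For all
small $\lambda\ge0$ there is a smooth $V_\lambda$ such that $V_\lambda-W_0$ is not
constant and $S_T^{V_\lambda}\nu_\lambda=S_T^{W_0}\nu_\lambda$.
\end{prop}

\begin{proof}
\emph{Step 1: a fixed-point equation.} Cut the circle $Y=\RR/8\mathbb Z$ into
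eight unit intervals. Alternate intervals are called wells $I_0,\dots,I_3$, and
the interval between neighbouring wells $I_i$ and $I_j$ is called the edge
$E_{ij}$. With the data of Proposition~\ref{prop:chain}, choose smooth functions
on $Y$ as follows:
\begin{itemize}
\item $\mm\ge0$ is supported in the wells, and $\int_{I_i}\mm=\mm_i$;
\item $\rr\ge0$ is supported in the edges, and $\int_{E_{ij}}\rr=\rr_{ij}$;
\item $v>0$, and $v=p_i^0/\mm_i$ on $I_i$.
\end{itemize}
For $\delta\in(0,1]$, put $\mm_\delta=\mm+\delta$ and $\rr_\delta=\rr+\delta$. For
$\xi\in C(Y)$, let $u$ be the weak solution of
\begin{equation}\label{eq:string}
e^{-\xi}\mm_\delta\,\partial_tu=\partial_y\big(e^{-\xi}\rr_\delta^{-1}\partial_yu\big),
\qquad u(0,\cdot)=e^\xi v ,
\end{equation}
and set $G_\delta(\xi)=\log u(1,\cdot)$. This map commutes with the addition of
constants, so it acts on $X=C(Y)/\RR$.

Introduce the coordinate $x$ given by $dx=\sqrt{\mm_\delta\rr_\delta}\,dy$, and
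set $\varrho=\sqrt{\mm_\delta/\rr_\delta}$ and $U=\xi-\log\varrho$. Then
\eqref{eq:string} reads $e^{-U}\partial_tu=\partial_x(e^{-U}\partial_xu)$. Hence
$\rho=e^{-U}u$ is the flow of $U$ started from $v\varrho$, and
\begin{equation}\label{eq:fixed}
G_\delta(\xi)=\xi\ \text{ in }X
\quad\Longleftrightarrow\quad
\rho(1,\cdot)\ \text{is proportional to }\varrho .
\end{equation}
Neither $v\varrho$ nor $\varrho$ depends on $\xi$. Fixed points are smooth.
Indeed, if $\xi\in C^j$, then integrating \eqref{eq:string} in $y$ shows that $u$
and all its time derivatives are $C^{j+1}$ for $t>0$.

\emph{Step 2: the limiting map.} Put $M_i=\int_{I_i}e^{-\xi}\mm$ and
$Q_{ij}=\int_{E_{ij}}e^\xi\rr$, and solve
\begin{equation}\label{eq:ode}
M_i\dot u_i=\sum_{j\sim i}\frac{u_j-u_i}{Q_{ij}},\qquad M_iu_i(0)=p_i^0 .
\end{equation}
Let $u(t,\cdot)$ be the continuous function that equals $u_i(t)$ on $I_i$ and
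whose derivative is a multiple of $e^\xi\rr$ on each edge. Set
$G_0(\xi)=\log u(1,\cdot)$. This is a smooth map of $C(Y)$, and it also acts on
$X$. By Lemma~\ref{lem:limit} of the appendix, $(\delta,\xi)\mapsto G_\delta(\xi)$
is continuous on $[0,1]\times X$ and maps bounded sets to relatively compact sets.

Let $\mathcal E\subset C(Y)$ be the space of functions that are constant on each
well and whose derivative is a multiple of $\rr$ on each edge. We identify
$\xi\in\mathcal E$ with its four values $\xi_i$ on the wells. For such $\xi$,
\[
M_i=\mm_ie^{-\xi_i},\qquad Q_{ij}=\rr_{ij}\,\frac{e^{\xi_i}-e^{\xi_j}}{\xi_i-\xi_j}.
\]
Thus $p_i=M_iu_i$ follows the chain with rates \eqref{eq:rates}, and
\begin{equation}\label{eq:wells}
G_0(\xi)-\xi=\log\big(p_i(1)/\mm_i\big)\quad\text{on }I_i .
\end{equation}
Suppose that $p(1)=\mm$. Then $u(1,\cdot)=e^\xi$ on the wells. The same holds on
the edges, because $\partial_ye^\xi$ is a multiple of $e^\xi\rr$ there. So
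Proposition~\ref{prop:chain} gives two fixed points $\xi^1,\xi^2$ of $G_0$, which
are distinct in $X$.

\emph{Step 3: nondegeneracy.} Let $\xi$ be one of these points, and suppose that
$DG_0(\xi)\zeta-\zeta$ is constant for some $\zeta\in C(Y)$. Then $\zeta$ is
constant on each well. On each edge we have, for every $\tilde\xi\in C(Y)$,
\[
\partial_yG_0(\tilde\xi)=c(\tilde\xi)\,e^{\tilde\xi-G_0(\tilde\xi)}\,\rr ,
\]
where $c$ is a smooth scalar function. Differentiating this identity at $\xi$ in
the direction $\zeta$ shows that $\partial_y\zeta$ is a multiple of $\rr$. Hence
$\zeta\in\mathcal E$.

By \eqref{eq:wells}, the derivative of $p(1)$ in the direction $\zeta$ is a
multiple of $\mm$. It vanishes because mass is conserved. By
Proposition~\ref{prop:chain}, $\zeta$ is constant.

So $I-DG_0(\xi^l)$ is injective on $X$. Each $\xi^l$ is therefore an isolated
fixed point of index $\pm1$. Choose disjoint closed balls $\mathcal B_1$ and
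$\mathcal B_2$, centred at these points, that contain no other fixed point. By
compactness, $G_\delta$ has no fixed point on their boundaries for small $\delta$.
By homotopy invariance, $I-G_\delta$ has degree $\pm1$ on each ball.

\emph{Step 4: conclusion.} The length
$\ell_\delta=\int_Y\sqrt{\mm_\delta\rr_\delta}$ is continuous in $\delta$. It tends
to $0$ with $\delta$, because $\mm\rr\equiv0$. Fix a small $\delta>0$ such that
$n\ell_\delta=T^{-1/2}$ for an integer $n$. Let $\xi\in\mathcal B_2$ be a fixed
point of $G_\delta$. Put $W_0=\xi-\log\varrho$, and let $\nu_0\propto v\varrho$ and
$\mu_0\propto\varrho$ be probability densities. By \eqref{eq:fixed} and linearity,
the flow of $W_0$ takes $\nu_\lambda$ to
$\mu_\lambda=(1-\lambda)\mu_0+\lambda\gamma$ in unit time.

Now replace $(\mm_\delta,\rr_\delta,v)$ by
\[
\Big(\mm_\delta\frac{\mu_\lambda}{\mu_0},\ \ \rr_\delta\frac{\mu_0}{\mu_\lambda},\ \
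v\,\frac{\nu_\lambda\,\mu_0}{\nu_0\,\mu_\lambda}\Big).
\]
This leaves the coordinate $x$ unchanged. It turns \eqref{eq:fixed} into the
problem of taking $\nu_\lambda$ to $\mu_\lambda$. For small $\lambda$ the degree on
$\mathcal B_1$ is still nonzero, by Lemma~\ref{lem:limit}. A fixed point in
$\mathcal B_1$ gives a smooth solution $V_\lambda$. The solution $W_0$ corresponds
to $\xi+\log(\mu_\lambda/\mu_0)$, which lies outside $\mathcal B_1$ for small
$\lambda$. So $V_\lambda-W_0$ is not constant.

Finally, repeat all these functions $n$ times periodically, rescale the circle of
length $n\ell_\delta$ to length one, and renormalize the densities. Unit time
becomes $(n\ell_\delta)^{-2}=T$.
\end{proof}

\section{Conclusion}

For a generic potential, three snapshots of a Fokker--Planck flow determine the
potential and the diffusivity, however far apart they are. On the torus they
already give the best statistical rate that snapshot data allow. Two snapshots
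fail on an open set of potentials, although they always suffice for one JKO step
with known diffusivity.

We have not shown that three snapshots determine \emph{every} potential on the
torus. The aliasing example rules out a purely local proof of such a statement.
The constant in Theorem~\ref{thm:stab} comes from compactness and is not explicit,
and the estimator \eqref{eq:est} requires nonconvex optimization. Quantitative
constants, an efficient algorithm, and an extension to interaction energies are
left open.

\appendix

\section{Parabolic estimates}

This appendix collects the regularity facts used above. The first one says that,
when the coefficients do not depend on time, time derivatives cost no spatial
regularity.

\begin{lem}[Interior regularity]\label{lem:reg}
Let $m\ge0$ and $\beta\in(0,1)$. Let $b,c\in C^{m,\beta}(B)$ be independent of
time, and let $F\in C^\infty(I;C^{m,\beta}(B))$. Every classical solution of
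\[
\partial_tw=\Delta w+b\cdot\nabla w+cw+F\qquad\text{on }I\times B
\]
belongs to $C^\infty(I;C^{m+2,\beta}(B))$. On compact subsets, the corresponding
norms of $w$ are bounded linearly by $\sup|w|$ and norms of $F$, uniformly for
$b,c$ in bounded sets.
\end{lem}

\begin{proof}
The difference quotients of $w$ in time are locally bounded. They solve the same
equation, with the difference quotients of $F$ as sources. By the interior
Schauder estimates \cite[Ch.~3]{friedman}, $\partial_tw$ is a classical solution
with source $\partial_tF$. By induction, every $\partial_t^jw$ is locally bounded
in $C^{2,\beta}$. Now apply elliptic Schauder theory to
\[
(\Delta+b\cdot\nabla+c)\,\partial_t^jw=\partial_t^{j+1}w-\partial_t^jF,
\]
for all $j$ at once. Each application gains derivatives, until $C^{m+2,\beta}$ is
reached.
\end{proof}

Next, let $U$ range over a bounded subset of $C^{2,\alpha}(\TT^d)$, and fix
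$0<a<b$. In nondivergence form, $L$ and $L^*$ have uniformly $C^\alpha$
coefficients. The Gaussian bounds on the fundamental solution and its gradient,
together with the Schauder estimates \cite[Ch.~IV]{lsu}, give the following for
every signed measure $\nu$ of total variation $|\nu|$. For $0<t\le b$,
\begin{equation}\label{eq:E1}
\|\nabla P_t^*\nu\|_{L^1}\le Ct^{-1/2}|\nu|,\qquad
\|P_tf\|_{C^{2,\alpha}}\le C\|f\|_{C^{2,\alpha}} .
\end{equation}
For $a\le t\le b$,
\begin{equation}\label{eq:E2}
\|P_tf\|_{C^{2,\alpha}}\le C\|f\|_\infty,\qquad
\|P_t^*\nu\|_{C^{2,\alpha}}+\|\partial_tP_t^*\nu\|_{C^\alpha}\le C|\nu| .
\end{equation}
If $U$ is bounded in $C^s$, then Lemma~\ref{lem:reg}, applied to $e^UP_t^*\nu$,
also gives $\|P_t^*\nu\|_{C^s}\le C|\nu|$ for $a\le t\le b$.

\section{Genericity of rigid potentials}\label{app:generic}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
(i) Let $(\xi_j)_{j\ge1}$ run periodically through the vectors $e_i$ and
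$e_i+e_l$, $i<l$. Define
\[
Z(x)=\sum_{j\ge1}4^{-j(k+\alpha)}\cos(2\pi\,4^j\xi_j\cdot x).
\]
This lacunary series converges in $C^k$, and its sum is of class $C^{k,\alpha}$.

We claim that $\nabla^{k-2}(A:\nabla^2Z)$ is nowhere differentiable for every
nonzero symmetric matrix $A$. Choose a vector $\xi$ in the list with
$\xi^\top A\xi\ne0$, and put $f=\partial_\xi^{k-2}(A:\nabla^2Z)$. Let $\chi$ be a
Schwartz function whose Fourier transform equals $1$ at $\xi$ and is supported in
the ball of radius $1/2$ around $\xi$. This ball does not contain $0$. When
$\xi_j=\xi$, it contains no vector $\pm4^{l-j}\xi_l$ other than $\xi$. For such $j$
and every $x$,
\[
\Big|\int\chi(y)\,\big(f(x-4^{-j}y)-f(x)\big)\,dy\Big|=c\,4^{-j\alpha},
\]
with $c>0$ independent of $j$. If the bounded function $f$ were differentiable at
$x$, the left side would be $O(4^{-j})$. This proves the claim.

Fix $x$. Consider the space of continuous tensor fields, modulo those that are
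differentiable at $x$. Let $T_V(A)$ and $T_Z(A)$ be the classes of
$\nabla^{k-2}(A:\nabla^2V)$ and $\nabla^{k-2}(A:\nabla^2Z)$. Both maps are linear
in the symmetric matrix $A$, and $T_Z$ is injective.

Nonzero elements $A_i\in\ker(T_V+\lambda_iT_Z)$, for distinct $\lambda_i$, are
linearly independent. Indeed, applying $T_V$ to a shortest relation
$\sum c_iA_i=0$ gives $\sum c_i\lambda_iA_i=0$, and hence a shorter relation. So
$T_V+\lambda T_Z$ is injective for all but at most $d(d+1)/2$ values of $\lambda$.
Let $x$ range over a countable dense set. Since $ab^\top+ba^\top\ne0$ whenever
$a,b\ne0$, this proves (i).

(ii) Let $x$ range over a countable dense set, and let $N\ge3$ be an integer.
Define $\mathcal F_{x,N}$ as the set of $V\in C^2(\Zz)$ for which there are
$\sigma\in[1/N,N]$ and a tie for $V/\sigma$, with $q=\kappa=0$, on
$(-1/N,1/N)\times B(x,1/N)$, such that:
\begin{itemize}
\item the functions $\varphi_i,\psi_i$ and their derivatives
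$\partial_t,\nabla,\nabla^2$ have $C^{0,1/N}$ norm at most $N$;
\item $|\nabla h(x)|\,|\nabla r(x)|\ge1/N$.
\end{itemize}
By the Arzel\`a--Ascoli theorem, $\mathcal F_{x,N}$ is closed under local $C^2$
convergence. By Theorem~\ref{thm:rigid}, it contains no rough potential. Every
smooth potential that is not rigid lies in some $\mathcal F_{x,N}$. This is
because the condition $|\nabla h|\,|\nabla r|>0$ is open, and Step~1 of the proof
of Theorem~\ref{thm:rigid} provides the H\"older bounds on a small cylinder.

By Baire's theorem, it remains to show that the closed set
$\{f\in C_b^\infty:V_0+f\in\mathcal F_{x,N}\}$ has empty interior. Suppose
otherwise. Then, for some $f_0$, some $k\ge2$ and some $\eta>0$, it contains every
$f\in C_b^\infty$ with $\|f-f_0\|_{C^k_b}<\eta$. Take $Z$ from (i) with this $k$,
and let $Z_m$ be its partial sums, which are smooth and bounded in $C^k_b$. For
$|\lambda|$ small, $V_0+f_0+\lambda Z_m\in\mathcal F_{x,N}$ for all $m$. By
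closedness, $V_0+f_0+\lambda Z\in\mathcal F_{x,N}$ for all small $|\lambda|$. This
contradicts (i).
\end{proof}

\section{The limit from diffusions to the chain}

We keep the notation of the proof of Proposition~\ref{prop:circle}.

\begin{lem}[Compactness and continuity]\label{lem:limit}
The map $(\delta,\xi)\mapsto G_\delta(\xi)$ is continuous from $[0,1]\times X$ to
$X$, and maps bounded sets to relatively compact sets. For fixed $\delta>0$, the
same holds jointly in $\xi$ and in uniformly small perturbations of the functions
$\mm_\delta,\rr_\delta,v$.
\end{lem}

\begin{proof}
Let $\xi$ range over a bounded subset of $C(Y)$, and first let $\delta>0$. Put
\[
dM=e^{-\xi}\mm_\delta\,dy,\qquad dQ=e^\xi\rr_\delta\,dy,\qquad
J=e^{-\xi}\rr_\delta^{-1}\partial_yu .
\]
For each $t>0$, equation \eqref{eq:string} becomes the pair of identities between
measures on $Y$
\begin{equation}\label{eq:system}
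du=J\,dQ,\qquad dJ=\partial_tu\,dM .
\end{equation}
The measures $M$ and $Q$ have bounded densities, and total masses bounded from
below, uniformly in $\delta$ and $\xi$. The maximum principle gives
$0<c\le u\le C$. The spectral theorem in $L^2(M)$ gives, for every $l\ge0$,
\[
\|\partial_t^lu\|_{L^2(M)}\le C_l\,t^{-l},\qquad
\|\partial_t^lJ\|_{L^2(Q)}\le C_l\,t^{-l-1/2}.
\]
By \eqref{eq:system} and the Cauchy--Schwarz inequality, $\partial_t^lu$ and
$\partial_t^lJ$ are bounded in $C^{1/2}(Y)$, locally uniformly in $t>0$. This
proves compactness for $\delta>0$.

Now let $\delta_n>0$ converge to some $\delta\ge0$, and let $\xi_n\to\xi$
uniformly. Along a subsequence, $u_n$, $\partial_tu_n$ and $J_n$ converge locally
uniformly on $(0,\infty)\times Y$. The limit solves \eqref{eq:system} for the
limiting measures. To find its initial value, take a smooth function $\chi$ with
$|\partial_y\chi|\le C(\rr+\delta)$. For large $n$,
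\[
\Big|\frac d{dt}\int\chi u_n\,dM_n\Big|=\Big|\int J_n\,\partial_y\chi\,dy\Big|
\le C\int|J_n|\,dQ_n\le Ct^{-1/2}.
\]
Integrating in time and passing to the limit, we obtain
\begin{equation}\label{eq:init}
\lim_{t\downarrow0}\int\chi\,u(t,\cdot)\,dM=\int\chi\,v\,(\mm+\delta)\,dy .
\end{equation}

If $\delta>0$, every smooth $\chi$ is allowed, so $u$ is the solution of
\eqref{eq:string}. The same argument applies when $\mm_\delta,\rr_\delta,v$ are
replaced by uniformly convergent sequences with positive limits.

If $\delta=0$, then \eqref{eq:system} shows that $u$ is constant on the wells and
that $J$ is constant on the edges. The values $u_i$ therefore satisfy the
differential equation in \eqref{eq:ode}. We may take $\chi$ equal to $1$ on $I_i$
and to $0$ on the other wells, with derivative a multiple of $\rr$ on each edge.
Then \eqref{eq:init} gives $M_iu_i(0)=p_i^0$.

In both cases the limit is unique, so $G_{\delta_n}(\xi_n)\to G_\delta(\xi)$. The
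map $G_0$ is continuous by its explicit formula, and it inherits the $C^{1/2}$
bound as a pointwise limit of the maps $G_\delta$.
\end{proof}

\end{document}
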